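# Dynamic Mean-Variance Portfolios with Price Impact: Heuristics and Dual Bounds with Dimension-Free Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon portfolio optimization with a period-by-period mean-variance objective, predictable returns and no portfolio constraints. Transaction costs are sums of even convex functions whose growth lies between two powers greater than one, as with square-root price impact. We measure a strategy by its loss relative to the frictionless optimum.

We give a heuristic that solves one static convex problem per period and uses no model of how forecasts evolve. On every sample path, its loss is at most a constant times that of an investor who knows all future forecasts. With constant covariance and liquidity, the constant depends only on the growth bounds. It does not depend on the number of assets, the horizon, the covariance matrix, the cost levels or the forecasts. It follows that the frictionless gradient bound of Brown and Smith (2011) gives the optimal loss to within the same factor. The result extends to liquidity and factor variances that vary subject to a Muckenhoupt condition.

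For power costs, a simulator of the market lets us reduce the factor to $1+\varepsilon$. For fixed $\varepsilon$, both the strategy and the certifying penalty require polynomially many static problems. Finally, when the same cost function applies to each asset, our growth condition is necessary as well as sufficient for a uniform factor. Proportional costs violate it, and for them we obtain a factor logarithmic in the horizon.

**Subject Classifications:** Dynamic Programming, Portfolio Optimization, Approximation Algorithms

## 1. Introduction

Portfolio choice with convex transaction costs has been studied at least since Constantinides (1979), but few models with many assets can be solved. The main exception has quadratic costs and linear forecast dynamics (Gârleanu and Pedersen 2013). Measured price impact, however, is closer to the square root of trade size (Tóth et al. 2011), so that costs grow like the 3/2 power. With such costs and correlated assets, the dynamic program must track every position and every predictor.

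Brown and Smith (2011) approached this difficulty by pairing simple heuristics with penalized perfect-information bounds. The two were close in most of their experiments, which the authors found surprising. Their method certifies a given instance after it has been simulated. It leaves open whether one can know in advance that a tractable heuristic and a tractable bound will be close, and whether they stay close as assets and periods are added.

In this paper, we answer these questions for the unconstrained mean-variance model. Define the loss of a strategy as its shortfall from the frictionless optimum. We prove three results.

1. If costs grow between two powers greater than one, an explicit heuristic loses at most a constant times what a perfect-information bound shows to be unavoidable (Theorem 4.1). The comparison holds path by path, so forecasts may follow any process. The constant depends only on the growth bounds and on a bound on the time variation of liquidity and factor variances.
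2. For power costs, given a simulator, the constant can be reduced to $1+\varepsilon$. For fixed $\varepsilon$ this takes a number of static convex problems that is polynomial in the horizon and independent of the number of assets (Theorem 4.2).
3. Among costs that apply one even convex function to every asset, a uniform constant as in the first result exists only under our growth condition (Theorem 5.1).

The heuristic grows out of a device that Brown and Smith use to build one of their penalties. They replace the cost of trading by a charge on the position, spread over the horizon. We apply such a charge at the horizons $1,2,4,\ldots$ simultaneously. Moving averages split the frictionless portfolio into one component per horizon, a single static problem adjusts the components jointly, and further moving averages reassemble them. In the static problem, the trading rates at different horizons are combined by taking the root of their sum of squares. This is what removes the dependence on the number of horizons.

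Our bounds use the duality of Brown, Smith and Sun (2010); Brown and Smith (2014) develop gradient penalties for general convex problems. Balseiro and Brown (2019) derive analytic guarantees from this duality for knapsack, scheduling and search problems. For portfolios, Boyd et al. (2014, 2017) give convex heuristics and numerical bounds, and Guasoni and Weber (2020) give small-cost asymptotics for one asset with power-law impact. We know of no earlier constant-factor guarantee for nonquadratic impact that is uniform over covariance matrices and forecast processes.

The pathwise comparison is a competitive ratio in the sense of smoothed online convex optimization. For arbitrary convex losses and a norm as movement cost, the best ratio is linear in the dimension (Sellke 2020, Christianson 2026). Known dimension-free ratios grow like the square root of a condition number (Argue, Gupta and Guruganesh 2020). With squared movement costs, they grow like the inverse square root of a curvature parameter (Goel et al. 2019, Zhang et al. 2026). Those papers allow more general losses than we do. By using the fixed factor structure of risk, we obtain a ratio that involves neither conditioning nor curvature. Goel and Hassibi (2023) find optimal ratios for linear-quadratic control by methods specific to quadratic costs.

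The tools in our proofs are classical. We use weighted Littlewood–Paley inequalities together with a one-sided version of Calderón's reproducing formula; Rychkov (1999) used one-sided formulas to extend function spaces. Near-minimization of variational problems by shrinking wavelet coefficients is familiar in image processing (Chambolle et al. 1998). Theorem 4.2 uses the method of Frank and Wolfe (1956) with nested simulation. Related nested first-order methods appear in Lan and Zhou (2021) and Zhang and Jaillet (2025), with additive errors that depend on the scale of the problem.

Section 2 presents the model and §3 the heuristic. Section 4 gives the dual bounds and the main guarantees, and §5 shows where they end. Proofs not given in the text are in the appendix.

## 2. The Portfolio Optimization Model

There are $n$ risky assets and periods $t=1,\ldots,T$. In period $t$ the investor observes the market history $\mathcal F_t$ and chooses share holdings $x_t\in\mathbb R^n$. We take $x_0=0$ and write $a_t=x_t-x_{t-1}$ for the trade. Given $\mathcal F_t$, the excess price changes $r_{t+1}$ have mean $\mu_t$ and positive definite covariance $\Sigma_t$. With risk aversion $\gamma>0$ and transaction costs $\kappa_t$, the investor maximizes the expected value of

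$$R(x)=\sum_{t=1}^T\Big(r_{t+1}'x_t-\frac\gamma2x_t'\Sigma_tx_t-\kappa_t\Big).\tag{1}$$

Without costs, the optimal position is $\theta_t=(\gamma\Sigma_t)^{-1}\mu_t$. Our only assumption on forecasts is that $\mathbb E\sum_t\theta_t'\Sigma_t\theta_t<\infty$.

Risk and costs are described by disjoint finite index sets $\mathcal R$ and $\mathcal C$. Each index $k$ has a fixed vector $c_k\in\mathbb R^n$ and positive $\mathcal F_t$-measurable weights $w_{k,t}$. We assume

$$\frac\gamma2\Sigma_t=\sum_{k\in\mathcal R}w_{k,t}\,c_kc_k',\qquad \kappa_t=\sum_{k\in\mathcal C}w_{k,t}\,\psi_k(c_k'\bar a_{k,t}),\tag{2}$$

where $\bar a_{k,0}=0$ and $\bar a_{k,t}=(\tau_k\bar a_{k,t-1}+a_t)/(1+\tau_k)$ for given constants $\tau_k\ge0$.

The first formula covers every constant covariance matrix, as well as factor models with fixed loadings and stochastic variances. In the second, $\tau_k=0$ charges for the current trade alone. The leading example is $\kappa_t=\sum_iw_{i,t}|a_{t,i}|^{3/2}$. General vectors $c_k$ allow impact on baskets, and $\tau_k>0$ allows impact that decays over time. With a power function and a constant weight, such a term is the cost in the order-book model of Alfonsi, Fruth and Schied (2010), apart from a boundary term at $T$ that we do not include.

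Fix constants $1<p\le2\le q<\infty$ and $K,\Lambda\ge1$.

**Assumption 1 (growth).** Each $\psi_k:\mathbb R\to[0,\infty)$ is even, convex and zero only at the origin, and

$$K^{-1}s^p\psi_k(v)\le\psi_k(sv)\le Ks^q\psi_k(v)\qquad\text{for all }s\ge1,\ v>0.\tag{3}$$

**Assumption 2 (time variation).** On every path, for every $k$ and every interval $I\subseteq\{1,\ldots,T\}$,

$$\Big(\frac1{|I|}\sum_{t\in I}w_{k,t}\Big)\Big(\frac1{|I|}\sum_{t\in I}w_{k,t}^{-1/(p-1)}\Big)^{p-1}\le\Lambda.\tag{4}$$

Condition (4) is Muckenhoupt's $A_p$ condition. It holds with $\Lambda=1$ for constant weights, and it holds whenever each weight varies over time by a factor of at most $\Lambda$. It places no restriction on the relative sizes of different weights.

Both assumptions are in force unless we say otherwise. The letter $C$ denotes constants that depend only on $(p,q,K,\Lambda)$ and may change from line to line.

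The *loss* of a sequence of positions $x$ is

$$\mathcal L(x)=\sum_{t=1}^T\Big(\frac\gamma2(x_t-\theta_t)'\Sigma_t(x_t-\theta_t)+\kappa_t\Big).\tag{5}$$

A strategy is *feasible* if each $x_t$ is $\mathcal F_t$-measurable and $\mathbb E\mathcal L(x)<\infty$. Let $\ell^*$ be the infimum of $\mathbb E\mathcal L(x)$ over feasible strategies, and let $R^f$ be the realized reward from holding $\theta$ without costs.

**Proposition 2.1. *Reward and loss.*** *Let $\pi^f(x)=\sum_t(r_{t+1}-\mu_t)'(x_t-\theta_t)$.*

1. *For every sequence $x$, $R(x)-\pi^f(x)=R^f-\mathcal L(x)$.*
2. *For every feasible strategy, $\mathbb E\pi^f(x)=0$. Hence the optimal expected reward is $\mathbb ER^f-\ell^*$.*

Thus $\ell^*$ is the full economic cost of the friction, counting both the costs paid and the distortion of the portfolio.

## 3. A Heuristic Trading Strategy

### 3.1. Separating the Horizons

All sequences are taken to vanish for $t\le0$. A *filter* is a power series in the lag operator. Filters commute, and their output in period $t$ uses only inputs up to period $t$. We write $\Delta$ for the first difference.

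Let $J=\lceil\log_2T\rceil$ and $h_j=2^j$. The exponential moving average with horizon $h_j$ is

$$L_j=(1+(h_j-1)\Delta)^{-1},\qquad (L_jf)_t=(1-h_j^{-1})(L_jf)_{t-1}+h_j^{-1}f_t.$$

In particular $L_0=1$. The polynomials $A(s)=10-15s+6s^2$ and $B(s)=1+3s+6s^2$ satisfy

$$s^3A(s)+(1-s)^3B(s)=1.\tag{6}$$

For $0\le j<J$, put $\nu_j=(h_j-1)/(h_{j+1}-1)$ and define

$$\begin{aligned}F_j&=L_j(1-L_{j+1})^2,\\ S_j&=L_j^2(1-L_{j+1})\big[A(L_j)B(L_{j+1})-\nu_j^3A(L_{j+1})B(L_j)\big].\end{aligned}\tag{7}$$

For the longest horizon, put $F_J=L_J$ and $S_J=L_J^2A(L_J)$.

The filter $F_j$ extracts movements that last about $h_j$ periods, and the filters $S_j$ put the pieces back together. We write $\mathbf Fx=(F_0x,\ldots,F_Jx)$ and $\mathbf Su=\sum_jS_ju_j$.

**Proposition 3.1. *Reconstruction without delay.*** *For every sequence $x$, $\mathbf S\mathbf Fx=x$.*

### 3.2. The Multi-Horizon Strategy

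Think of the portfolio as divided into sleeves $u_0,\ldots,u_J\in\mathbb R^n$. Sleeve $j$ aims at $F_j\theta$ and is charged as though it turned over once every $h_j$ periods. In period $t$ the investor minimizes

$$\begin{aligned}\Phi_t(u)={}&\frac\gamma2\sum_{j=0}^J\big(u_j-(F_j\theta)_t\big)'\Sigma_t\big(u_j-(F_j\theta)_t\big)\\&+\sum_{k\in\mathcal C}w_{k,t}\,\psi_k\Bigg(\bigg[\sum_{j=0}^J\Big(\frac{c_k'u_j}{h_j+\tau_k}\Big)^2\bigg]^{1/2}\Bigg).\end{aligned}\tag{8}$$

This is a strictly convex problem in $n(J+1)$ variables, and it contains no expectations. Let $u^H_t$ be its solution. The *multi-horizon strategy* is

$$x^H=\mathbf Su^H.$$

It is nonanticipative and has no tuning parameters. It uses only current and past values of $\theta$ and of the weights.

For a sequence of sleeves, write $\Phi(u)=\sum_t\Phi_t(u_t)$. This objective is separable across periods. The next result shows that it is nevertheless equivalent to the true loss.

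**Proposition 3.2. *Equivalence of static and dynamic losses.*** *On every path:*

1. *$\mathcal L(\mathbf Su)\le C\,\Phi(u)$ for every sequence of sleeves $u$.*
2. *$\Phi(\mathbf Fx)\le C\,\mathcal L(x)$ for every sequence of positions $x$.*

The reason is that trades at well-separated horizons partly offset one another, much as independent random variables do. Their combined size is therefore governed by the square root in (8). The Littlewood–Paley inequalities make this precise for deterministic sequences.

## 4. Dual Bounds

### 4.1. The Dual Approach

The function $\pi^f$ is the gradient of the realized frictionless reward at its optimal strategy, applied to $x-\theta$. It is therefore the frictionless gradient penalty of Brown and Smith (2011) for this model. By Proposition 2.1, the corresponding perfect-information bound on the reward is $\mathbb ER^f-\ell^g$, where

$$\ell^g=\mathbb E\Big[\min_x\mathcal L(x)\Big].$$

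The inner minimum is over all sequences, with the whole path known.

We may add a further penalty $\pi$ that has mean zero under every feasible strategy. Then

$$\ell^\pi:=\mathbb E\Big[\min_x\{\mathcal L(x)+\pi(x)\}\Big]\le\ell^*,\tag{9}$$

because any feasible strategy supplies a candidate for the inner problem. This is the weak duality of Brown, Smith and Sun (2010).

### 4.2. A Guarantee for the Frictionless Gradient Penalty

**Theorem 4.1. *Dimension-free duality gap.*** *Under Assumptions 1 and 2, there is a constant $C=C(p,q,K,\Lambda)$ with the following properties.*

1. *On every path, $\mathcal L(x^H)\le C\min_x\mathcal L(x)$.*
2. *For every forecast process, $\ell^g\le\ell^*\le\mathbb E\mathcal L(x^H)\le C\ell^g$.*
3. *The optimal loss satisfies $C^{-1}\ell^*\le\sum_t\mathbb E[\min_u\Phi_t(u)]\le C\ell^*$.*

*Proof.* Fix a path and any sequence $x$. Since $u^H_t$ minimizes $\Phi_t$ in every period, Proposition 3.2 gives

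$$\mathcal L(x^H)\le C\,\Phi(u^H)\le C\,\Phi(\mathbf Fx)\le C^2\mathcal L(x).$$

Taking $x=0$ shows that $x^H$ is feasible. Taking $x$ to minimize $\mathcal L$ gives part 1. Taking expectations in the same chain and using (9) gives parts 2 and 3. □

Foresight is of no use in minimizing a separable objective, and Proposition 3.2 transfers this fact to the original problem. For square-root impact with constant covariance and liquidity, the factor is one absolute constant for all markets. Part 3 also estimates the value of the dynamic program from the static problems alone.

### 4.3. Closing the Gap with Gradient-Based Penalties

Brown and Smith's gradient penalties are built from an exactly optimal strategy for some approximate model. Our filters allow a penalty to be built from the gradient at an arbitrary strategy, and the same computation improves that strategy.

Assume here that $\psi_k(v)=|v|^{p_k}$ with $p\le p_k\le q$. Assume also that we can simulate independent continuations of the market from any history.

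Let $\mathcal L^0$, $\Phi_t^0$ and $\Phi^0$ denote $\mathcal L$, $\Phi_t$ and $\Phi$ with $\theta$ replaced by zero. We have $\mathcal L^0(x-y)\le C(\mathcal L(x)+\mathcal L(y))$. Proposition 3.2 therefore gives a constant $C_1$ such that

$$\Phi^0(\mathbf F(x-y))\le C_1\big(\mathcal L(x)+\mathcal L(y)\big).\tag{10}$$

Choose $\alpha,\eta\in(0,1)$ and integers $M,N$. Start from $x^0=x^H$, and for $m=0,\ldots,M-1$ proceed as follows.

1. Let $d^m=\mathbf S^\top\nabla\mathcal L(x^m)$. This is the gradient with respect to the sleeves, and it depends on the whole path.
2. In period $t$, simulate $N$ continuations of the market and run $x^m$ along each, using fresh random numbers after period $t$. Let $\hat d^m_t$ be the average of the $N$ resulting values of $d^m_t$.
3. Let $u^m_t$ minimize $\langle\hat d^m_t,u\rangle+\alpha\Phi^0_t(u)$.
4. Set $x^{m+1}=(1-\eta)x^m+\eta(x^0+\mathbf Su^m)$.

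Each $x^m$ is a randomized nonanticipative strategy. The output is

$$\bar x=\frac1M\sum_{m<M}x^m,\qquad \pi(x)=\frac1{(1+C_1\alpha)M}\sum_{m<M}\big\langle\hat d^m-d^m,\ \mathbf F(x-x^0)\big\rangle.\tag{11}$$

The penalty is affine in $x$, so the inner problem in (9) remains convex.

**Theorem 4.2. *Arbitrarily small duality gaps.*** *Suppose that costs are powers as above, that Assumption 2 holds, and that a simulator is available. For each $\varepsilon\in(0,1)$, the parameters can be chosen from $(\varepsilon,p,q,\Lambda)$ alone so that:*

1. *$\mathbb E\pi(x)=0$ for every feasible strategy $x$.*
2. *$\ell^\pi\le\ell^*\le\mathbb E\mathcal L(\bar x)\le(1+\varepsilon)\ell^\pi$.*
3. *Computing $\bar x$ and $\pi$ along one path takes at most $(2T)^{(C/\varepsilon)^C}$ simulated continuations and static convex problems in $n(J+1)$ variables.*

We count each static problem as solved exactly. The depth of the nested simulation is $M$, which does not grow with $n$ or $T$. The exponent is large, so this is a statement about complexity rather than a practical recommendation.

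## 5. Worst-Case Examples

We now drop Assumption 1 and ask which costs permit a guarantee like Theorem 4.1.

**Theorem 5.1. *Costs that admit a uniform guarantee.*** *Let $\psi:\mathbb R\to[0,\infty)$ be even, convex and zero only at the origin. Consider all instances with $\kappa_t=\sum_i\psi(a_{t,i})$ and a constant covariance matrix. The following are equivalent.*

1. *The function $\psi$ satisfies (3) for some $p>1$, $q<\infty$ and $K$.*
2. *There is a finite $\Gamma$ such that every instance has a feasible strategy whose loss is at most $\Gamma\min_x\mathcal L(x)$ on every path.*
3. *There is a finite $\Gamma$ such that $\ell^*\le\Gamma\ell^g$ in every instance.*

Theorem 4.1 shows that the first statement implies the second, and taking expectations gives the third. It remains to show that the third fails when the first does.

By convexity, $\psi(v)/v$ is nondecreasing for $v>0$. If some $s>1$ satisfies $\psi(sv)\ge2s\psi(v)$ for all $v>0$, iteration gives the left inequality in (3). If $\psi((1+\epsilon)v)/\psi(v)$ is bounded for some $\epsilon>0$, iteration gives the right inequality. So when (3) fails, at least one of the following holds:

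- **(a)** For every $s>1$ there is $v>0$ with $\psi(sv)<2s\psi(v)$.
- **(b)** For every $\epsilon>0$, the ratio $\psi((1+\epsilon)v)/\psi(v)$ is unbounded.

We treat the two cases in turn. Since the covariance matrix and forecasts are ours to choose, we may change the units of positions and of money, and we may prescribe the targets $\theta_t$ and any positive definite risk term. Return shocks are independent of the targets.

### 5.1. Nearly Proportional Costs

Suppose (a) holds. Fix an integer $m$, and let $n=2^m$ and $b=m+1$. Divide time into phases $j=1,\ldots,m$ of lengths $b^j$. Apply (a) with $s=nT$, and choose units so that $\psi(1)=1$ and $\psi(1/s)>1/(2s)$. Then $\psi(v)\ge(|v|-1/s)/2$ for all $v$, so

$$\sum_t\kappa_t\ge\frac12\sum_t\|a_t\|_1-\frac12.\tag{12}$$

The example repeatedly halves a set of candidate assets, in the spirit of lower bounds for metrical task systems (Borodin, Linial and Saks 1992).

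Label the assets by strings in $\{-1,1\}^m$. For a string $c$ of length less than $m$, let $D_c(x)$ be the total holding in assets that begin with $(c,1)$, minus the total in those that begin with $(c,-1)$. For a deviation $e=x_t-\theta_t$, take the risk term in (5) to be

$$(\mathbf 1'e)^2+\sum_{j=1}^mb^{-j}\sum_{|c|=j-1}D_c(e)^2.$$

This is positive definite, since these linear forms are the Haar basis. Draw a string $\sigma$ uniformly and reveal $\sigma_j$ at the start of phase $j$. During that phase, $\theta_t$ spreads one unit evenly over the assets that begin with $(\sigma_1,\ldots,\sigma_j)$.

An investor with foresight can buy one unit of asset $\sigma$ in period 1, at cost 1, and hold it. The risk term in phase $j$ is then $\sum_{i=j+1}^m b^{-i}\le b^{-j}/m$ per period. Hence $\ell^g\le2$.

Now take any feasible strategy and let $c=(\sigma_1,\ldots,\sigma_{j-1})$. In phase $j$ we have $D_c(\theta_t)=\sigma_j$. With probability at least $1/2$, the position held just before the phase satisfies $|D_c(x)-\sigma_j|\ge1$. On that event, one of two things happens. Either the discrepancy stays at least $1/2$ throughout the phase, which adds at least $1/4$ to the risk terms, or the strategy trades a volume of at least $1/2$ during the phase.

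By (12), $\ell^*\ge m/8-1/2$. Thus $\ell^*/\ell^g$ is unbounded.

### 5.2. Very Steep Costs

Suppose (b) holds. Fix $T\ge2$, and choose units so that $\psi(1)=1$ and $\psi(1+1/(4T))\ge T^2$. Take two assets, and let $y_t$ and $z_t$ be half the sum and half the difference of the two holdings. Then $\kappa_t\ge\psi(|\Delta y_t|+|\Delta z_t|)$.

The target for $y_t$ is $t-1$. The target for $z_t$ is zero in period 1. Afterward it is a fair random sign $\sigma$, revealed in period 2. The risk term is $16T^2e_y^2+Te_z^2$, where $e_y$ and $e_z$ are the deviations from the targets.

An investor with foresight trades $(\sigma,-\sigma)$ in period 1 and $(1,1)$ thereafter. Hence $\ell^g\le3T$.

Any feasible strategy has $|z_1-\sigma|\ge1$ with probability at least $1/2$. On that event there are three possibilities.

- If $|z_t-\sigma|\ge1/2$ for all $t\ge2$, the loss is at least $T(T-1)/4$.
- If $|e_y|\ge1/8$ in period 1 or period $T$, the loss is at least $T^2/4$.
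- Otherwise $\sum_{t\ge2}(|\Delta y_t|+|\Delta z_t|)\ge T-1+1/4$, so some period costs at least $T^2$.

Hence $\ell^*/\ell^g\ge(T-1)/24$. This completes the proof of Theorem 5.1. □

### 5.3. Adding a Bid-Ask Spread

Proportional costs fall under case (a), so they admit no uniform factor. The factor can still be made independent of the number of assets.

**Proposition 5.2. *Spread and impact together.*** *Add the cost $\kappa^s(a_t)=\sum_i\delta_i|a_{t,i}|$, with constant $\delta_i\ge0$, to a model satisfying Assumptions 1 and 2. Add $\sum_j\kappa^s(u_j)/h_j$ to (8). On every path, the resulting strategy $x^H$ satisfies, for every sequence $x$,*

$$\mathcal L(x^H)+\sum_t\kappa^s(\Delta x^H_t)\le C\Big[\mathcal L(x)+(1+\log_2T)\sum_t\kappa^s(\Delta x_t)\Big].$$

Only the spread paid by the comparison sequence is multiplied by the logarithm.

## 6. Conclusion

In the unconstrained mean-variance model, the agreement between a simple heuristic and a gradient-based dual bound can be guaranteed in advance, up to a constant factor in the loss. Whether such a guarantee exists is decided by the growth of the cost function. For power-law impact, the number of assets, the horizon and the complexity of the forecasts do not affect it.

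These results have limits. We have not estimated the constants, and those produced by our proofs are likely to be large. We report no numerical experiments. We also do not treat inequality constraints, time-varying factor loadings, or the utility of terminal wealth used by Brown and Smith. Finding filters with small constants and extending the analysis to those models are natural next steps.

## A. Appendix

### A.1. Square-Function Inequalities

We treat risk and cost terms together by setting

$$\begin{array}{llll}k\in\mathcal R:& G_k=1,&\beta_{kj}=1,& e_k(x)=c_k'(x-\theta),\\[2pt] k\in\mathcal C:& G_k=\Delta(1+\tau_k\Delta)^{-1},&\beta_{kj}=(h_j+\tau_k)^{-1},& e_k(x)=G_kc_k'x,\end{array}$$

and $\psi_k(v)=v^2$ for $k\in\mathcal R$. Then $\mathcal L(x)=\sum_{k,t}w_{k,t}\psi_k(e_{k,t}(x))$, and every $\psi_k$ satisfies (3). Define

$$F_{kj}=\beta_{kj}F_jG_k^{-1},\qquad S_{kj}=\beta_{kj}^{-1}S_jG_k.$$

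For vectors indexed by $j$, $|\cdot|$ is the Euclidean norm.

We use two published facts. Let $1<r<\infty$, and let $w$ be a weight on $\mathbb Z$ that satisfies $A_r$, meaning (4) with $r$ in place of $p$ on all finite intervals.

- **(W1)** The weight also satisfies $A_{r_0}$ for some $r_0\in(1,r)$. The exponent $r_0$ and the new constant depend only on $r$ and the old constant.
- **(W2)** Suppose convolution with a kernel $H$ has norm at most 1 on $\ell^2(\mathbb Z)$, and that $|H(t)|\le(1+|t|)^{-1}$ and $|H(t+1)-H(t)|\le(1+|t|)^{-2}$. Then its norm on $\ell^r(w)$ is bounded in terms of $r$ and the $A_r$ constant.

Both are in Coifman and Fefferman (1974) for the real line. Fact (W1) passes to $\mathbb Z$ by viewing $w$ as a step function. Fact (W2) holds on every space of homogeneous type, including $\mathbb Z$; see Anderson and Vagharshakyan (2014). By Hölder's inequality, $A_r$ also implies $A_{r_1}$ for all $r_1>r$.

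**Lemma A.1.** *For every $k$ and all real sequences $f,f_0,\ldots,f_J$,*

$$\sum_{t=1}^Tw_{k,t}\,\psi_k\Big(\big|\big((F_{kj}f)_t\big)_j\big|\Big)\le C\sum_{t=1}^Tw_{k,t}\,\psi_k(f_t),\tag{13}$$

$$\sum_{t=1}^Tw_{k,t}\,\psi_k\Big(\sum_j(S_{kj}f_j)_t\Big)\le C\sum_{t=1}^Tw_{k,t}\,\psi_k\big(|(f_{j,t})_j|\big).\tag{14}$$

*Proof.* Write $w$, $\psi$ and $\tau$ for $w_k$, $\psi_k$ and $\tau_k$. Extend the input sequences by zero outside $\{1,\ldots,T\}$, and extend $w$ to $\mathbb Z$ by repeated reflection. The average of $w$, or of a power of $w$, over any interval is then at most three times its average over the folded interval. So the extension satisfies $A_p$ with constant $3^p\Lambda$.

*Step 1: symbols.* The Fourier symbol of $\Delta$ is $\zeta(\omega)=1-e^{-i\omega}$. Say that a function $\phi$, smooth on the circle away from zero, has *size* $\rho(\omega)$ if

$$|\phi^{(l)}(\omega)|\le C\rho(\omega)|\omega|^{-l}\qquad\text{for }0<|\omega|\le\pi,\quad l=0,1,2,3.$$

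Sizes add under sums and multiply under products. We have $\operatorname{Re}\zeta\ge0$, $|\zeta|\ge2|\omega|/\pi$, and $|\zeta^{(l)}|=1$ for $l\ge1$. Hence, for $a,b\ge0$ not both zero, $(a+b\zeta)^{\pm1}$ has size $(a+b|\omega|)^{\pm1}$, with an absolute constant.

Put $y=h_j|\omega|$. Then $L_j$ has size $1/(1+y)$ and $1-L_{j+1}$ has size $y/(1+y)$. The bracket in (7) has size 1. For $j<J$, it follows that $F_j$ has size $y^2/(1+y)^3$ and $S_j$ has size $y/(1+y)^3$.

For a cost term, $(G_k/\beta_{kj})^{\pm1}$ has size $\varrho^{\pm1}$, where

$$\varrho=\frac{\tau|\omega|+y}{\tau|\omega|+1}\in[\min(1,y),\max(1,y)].$$

For a risk term the same holds with $\varrho=1$. Thus, for $j<J$, both $F_{kj}$ and $S_{kj}$ have size $y/(1+y)^2$. Their kernels are summable, since the factor $\Delta^{-1}$ in $G_k^{-1}$ cancels against $1-L_{j+1}$. Likewise $S_{kJ}$ has a summable kernel and size 1.

The sum of $y/(1+y)^2$ over $j$ is bounded uniformly in $\omega$. Therefore, for any choice of signs, the filters

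$$\sum_{j<J}\pm F_{kj}\qquad\text{and}\qquad\sum_{j\le J}\pm S_{kj}\tag{15}$$

have size 1, with an absolute constant.

*Step 2: kernels.* Split a symbol of size 1 by a smooth partition of unity into pieces supported where $|\omega|$ is comparable to $2^{-i}$, $i\ge0$. Three integrations by parts bound the kernel of piece $i$ by $C2^{-i}(1+2^{-i}|t|)^{-3}$. Its first difference gains a further factor $2^{-i}$. Summing over $i$ gives the kernel bounds in (W2), up to a constant, and the $\ell^2$ bound follows from Plancherel's theorem. So (W2) applies to the filters (15) and to their adjoints.

*Step 3: powers.* Choose $r_0\in(1,p)$ by (W1), put $r_1=q+1$, and let $r\in\{r_0,r_1\}$. Apply (W2) to the first filter in (15) and average over independent random signs. Khintchine's inequality gives

$$\Big\|\Big(\sum_{j<J}|F_{kj}f|^2\Big)^{1/2}\Big\|_{\ell^r(w)}\le C\|f\|_{\ell^r(w)}.$$

The remaining filter $F_{kJ}$ equals $L_J$ for a risk term and $(\tau L_J+L_J\Delta^{-1})/(\tau+h_J)$ for a cost term. The kernel of $L_J$ lies in $[0,1/h_J]$ and that of $L_J\Delta^{-1}$ lies in $[0,1]$. In both cases the kernel of $F_{kJ}$ therefore lies in $[0,1/h_J]\subseteq[0,1/T]$. By Hölder's inequality and the $A_r$ condition,

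$$\sum_{t=1}^Tw_t|(F_{kJ}f)_t|^r\le\Big(\sum_{t=1}^Tw_t\Big)\Big(\frac1T\sum_{t=1}^T|f_t|\Big)^r\le C\sum_{t=1}^Tw_t|f_t|^r.$$

This proves (13) with $|v|^r$ in place of $\psi(v)$.

Let $r'=r/(r-1)$. The weight $w^{1-r'}$ satisfies $A_{r'}$, so the same averaging over signs gives

$$\Big\|\Big(\sum_j|S_{kj}^\top f|^2\Big)^{1/2}\Big\|_{\ell^{r'}(w^{1-r'})}\le C\|f\|_{\ell^{r'}(w^{1-r'})}.$$

By duality, (14) holds with $|v|^r$ in place of $\psi(v)$.

*Step 4: general costs.* We follow Marcinkiewicz's interpolation argument. Let $U$ be either of the sublinear operators on the left of (13) and (14), and let $f$ be its scalar or vector input. Split $f$ according to whether $|f_t|>s$. Step 3 and Markov's inequality give

$$\sum_{t:\,|(Uf)_t|>s}w_t\le Cs^{-r_0}\sum_{t:\,|f_t|>s}w_t|f_t|^{r_0}+Cs^{-r_1}\sum_{t:\,|f_t|\le s}w_t|f_t|^{r_1}.$$

Integrate against $\psi(s)\,ds/s$. By (3), $\int_0^v\psi(s)\,ds/s\ge\psi(v)/(Kq)$, while

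$$v^{r_0}\int_0^v\frac{\psi(s)}{s^{r_0+1}}\,ds\le\frac{K\psi(v)}{p-r_0},\qquad v^{r_1}\int_v^\infty\frac{\psi(s)}{s^{r_1+1}}\,ds\le\frac{K\psi(v)}{r_1-q}.$$

This yields (13) and (14). □

### A.2. Proofs of the Propositions

**Proof of Proposition 2.1.** Expand the quadratic frictionless reward around $\theta$ and use $\gamma\Sigma_t\theta_t=\mu_t$. This gives part 1. For a feasible strategy, the term $(r_{t+1}-\mu_t)'(x_t-\theta_t)$ has conditional mean zero and finite second moment $\mathbb E[(x_t-\theta_t)'\Sigma_t(x_t-\theta_t)]$. This gives part 2. □

**Proof of Proposition 3.1.** Let $P_j=L_j^3A(L_j)$. Then $P_0=1$, and (6) gives $1-P_j=(1-L_j)^3B(L_j)$. From $1-L_j=(h_j-1)\Delta L_j$ we obtain

$$L_{j+1}(1-L_j)=\nu_jL_j(1-L_{j+1}).$$

Hence, for $j<J$,

$$\begin{aligned}P_j-P_{j+1}&=P_j(1-P_{j+1})-P_{j+1}(1-P_j)\\&=L_j^3(1-L_{j+1})^3\big[A(L_j)B(L_{j+1})-\nu_j^3A(L_{j+1})B(L_j)\big]=S_jF_j.\end{aligned}$$

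Since $S_JF_J=P_J$, the sum $\sum_jS_jF_j$ telescopes to 1. □

**Proof of Proposition 3.2.** Given $u$, let $v_{kj}=c_k'(u_j-F_j\theta)$ for $k\in\mathcal R$ and $v_{kj}=\beta_{kj}c_k'u_j$ for $k\in\mathcal C$. By (2) and (8),

$$\Phi(u)=\sum_{k,t}w_{k,t}\,\psi_k\big(|(v_{kj,t})_j|\big).$$

Proposition 3.1 gives $\mathbf Su-\theta=\mathbf S(u-\mathbf F\theta)$. Therefore $e_k(\mathbf Su)=\sum_jS_{kj}v_{kj}$ for every $k$, and summing (14) over $k$ proves part 1.

If $u=\mathbf Fx$, then $v_{kj}=F_{kj}e_k(x)$. Summing (13) over $k$ proves part 2. □

**Proof of Proposition 5.2.** Write $\|\cdot\|_1$ for the sum of the absolute coefficients of a filter at lags less than $T$. This norm is submultiplicative, and $\|L_j\|_1\le1$.

Since $h_j\Delta L_j=1-(1-\Delta)L_j$, formula (7) and the definition of $S_J$ give $\|h_j\Delta S_j\|_1\le C$ for all $j$. For $j<J$,

$$h_j^{-1}F_j\Delta^{-1}=\frac{h_{j+1}-1}{h_j}\,L_jL_{j+1}(1-L_{j+1})$$

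has norm at most 4. For $j=J$ the coefficients are at most $1/T$, so the norm is at most 1. By the triangle inequality for $\kappa^s$,

$$\sum_t\kappa^s\big((\Delta\mathbf Su)_t\big)\le C\sum_{j,t}\frac{\kappa^s(u_{j,t})}{h_j},\qquad \sum_{j,t}\frac{\kappa^s((F_jx)_t)}{h_j}\le4(J+1)\sum_t\kappa^s(\Delta x_t).$$

Add these to the two parts of Proposition 3.2 and repeat the proof of Theorem 4.1. □

### A.3. Proof of Theorem 4.2

Put $p_k=2$ for $k\in\mathcal R$, and let $r_k=p_k/(p_k-1)$. Write $g^m=\nabla\mathcal L(x^m)$ and $f_m=\mathbb E\mathcal L(x^m)$. Theorem 4.1 gives $f_0<\infty$, and the argument below shows inductively that every $f_m$ is finite. We take $\alpha\le1/3$.

*Step 1: the size of the gradient.* Let

$$\lambda_{k,t}=p_kw_{k,t}|e_{k,t}(x^m)|^{p_k-1}\operatorname{sgn}e_{k,t}(x^m),\qquad \xi_{k,t}=\big((S_{kj}^\top\lambda_k)_t\big)_j\in\mathbb R^{J+1}.$$

By the chain rule,

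$$d^m_{j,t}=\sum_k\beta_{kj}\,\xi_{k,t,j}\,c_k.\tag{16}$$

For any array $\xi$ of this shape, define $\Psi(\xi)=\sum_{k,t}w_{k,t}^{1-r_k}|\xi_{k,t}|^{r_k}$. The adjoint of (14), with $\psi_k(v)=|v|^{p_k}$, gives

$$\Psi(\xi)\le C\sum_{k,t}w_{k,t}^{1-r_k}|\lambda_{k,t}|^{r_k}\le C\mathcal L(x^m).\tag{17}$$

Whenever $d$ is obtained from an array $\xi$ as in (16), Young's inequality gives, for all $u$,

$$|\langle d,u\rangle|\le\frac\alpha2\Phi^0(u)+\Big(\frac2\alpha\Big)^{1/(p-1)}\Psi(\xi).\tag{18}$$

The same bound holds for each period separately.

*Step 2: sampling error.* Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the random numbers used to compute $x^m$ through period $t$. Let $\bar\xi_{k,t}=\mathbb E[\xi_{k,t}\mid\mathcal G_t]$, and let $\hat\xi_{k,t}$ be the average over the $N$ continuations. Through (16), these arrays give $\bar d^m_t=\mathbb E[d^m_t\mid\mathcal G_t]$ and $\hat d^m_t$.

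Independent centered vectors $X_i$ in a Euclidean space satisfy

$$\mathbb E\Big|\sum_iX_i\Big|^r\le C_r\,\mathbb E\Big(\sum_i|X_i|^2\Big)^{r/2},$$

where $C_r$ does not depend on the dimension and is bounded for $r$ in compact subsets of $[1,\infty)$. This follows from symmetrization and the Kahane–Khintchine inequality (Ledoux and Talagrand 1991). So averaging $N$ independent copies reduces a centered $r$th moment by a factor of order $N^{-\min(r-1,r/2)}$.

Apply this conditionally on $\mathcal G_t$, noting that $w_{k,t}$ is $\mathcal G_t$-measurable and that $\min(r_k-1,r_k/2)\ge1/(q-1)$. With (17) we obtain

$$\mathbb E\Psi(\hat\xi-\bar\xi)\le CN^{-1/(q-1)}f_m.\tag{19}$$

Jensen's inequality also gives $\mathbb E\Psi(\hat\xi)\le Cf_m$. Comparing $u^m$ with zero gives $\alpha\Phi^0(u^m)\le-\langle\hat d^m,u^m\rangle$, so $\mathbb E\Phi^0(u^m)<\infty$ by (18). Together with (10), (17) and (18), this makes all the pairings below integrable.

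Given $\mathcal G_t$, the vector $u^m_t$ depends only on fresh random numbers, which are independent of $d^m_t$. Hence $\mathbb E\langle d^m,u^m\rangle=\mathbb E\langle\bar d^m,u^m\rangle$. By (18) and (19), we can choose $N\le(C/\alpha)^C$ so that

$$\mathbb E\langle d^m,u^m\rangle\le\mathbb E\langle\hat d^m,u^m\rangle+\frac\alpha2\mathbb E\Phi^0(u^m)+\frac\alpha2f_m.\tag{20}$$

For a feasible $x$, the vector $(\mathbf F(x-x^0))_t$ is $\mathcal F_t$-measurable, and $\mathbb E[\hat d^m_t-d^m_t\mid\mathcal G_t]=0$. Thus

$$\pi^m(x):=\langle\hat d^m-d^m,\mathbf F(x-x^0)\rangle$$

has mean zero. This proves part 1.

*Step 3: a lower bound on the inner problem.* Define

$$Z_m=\mathcal L(x^m)+\langle g^m,x^0-x^m\rangle+\langle\hat d^m,u^m\rangle+\alpha\Phi^0(u^m).$$

Fix a path and any sequence $x$. Replacing the minimizer $u^m$ by $\mathbf F(x-x^0)$ cannot decrease this expression. Proposition 3.1 gives $\langle d^m,\mathbf F(x-x^0)\rangle=\langle g^m,x-x^0\rangle$. By convexity of $\mathcal L$,

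$$\begin{aligned}Z_m&\le\mathcal L(x^m)+\langle g^m,x-x^m\rangle+\pi^m(x)+\alpha\Phi^0(\mathbf F(x-x^0))\\&\le\mathcal L(x)+\pi^m(x)+\alpha\Phi^0(\mathbf F(x-x^0)).\end{aligned}$$

Taking $x=x^0$ shows that $\mathbb EZ_m\le f_0$. For general $x$, apply (10), average over $m$, minimize over $x$ and take expectations. This gives

$$\frac1M\sum_{m<M}\mathbb EZ_m\le(1+C_1\alpha)\ell^\pi+C_1\alpha f_0.\tag{21}$$

*Step 4: progress of the strategies.* For $r\in[p,q]$, $\eta\in(0,1)$ and real $a,b$,

$$|a+\eta b|^r\le|a|^r+\eta r|a|^{r-1}\operatorname{sgn}(a)\,b+C\eta^p(|a|^r+|b|^r).$$

This follows from Hölder continuity of the derivative when $r\le2$, and from Taylor's theorem when $r\ge2$. Applying it to every term of $\mathcal L$ and using Proposition 3.2 gives

$$\begin{aligned}\mathcal L(x^{m+1})\le{}&\mathcal L(x^m)+\eta\langle g^m,x^0-x^m\rangle+\eta\langle d^m,u^m\rangle\\&+C\eta^p\big[\mathcal L(x^0)+\mathcal L(x^m)+\Phi^0(u^m)\big].\end{aligned}$$

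Choose $\eta$ so that $C\eta^{p-1}=\alpha/2$. Taking expectations and using (20),

$$f_{m+1}\le(1-\eta)f_m+\eta\,\mathbb EZ_m+\eta\alpha(f_m+f_0/2).$$

Since $\mathbb EZ_m\le f_0$ and $\alpha\le1/3$, induction gives $f_m\le2f_0$. The last term is therefore at most $3\eta\alpha f_0$.

Take $M=\lceil1/(\eta\alpha)\rceil$ and sum over $m<M$. By convexity and (21),

$$\mathbb E\mathcal L(\bar x)\le\frac1M\sum_{m<M}f_m\le\frac1M\sum_{m<M}\mathbb EZ_m+4\alpha f_0\le(1+C_1\alpha)\ell^\pi+(C_1+4)\alpha f_0.$$

Part 1 of Theorem 4.1 gives $f_0\le C\,\mathbb E\mathcal L(\bar x)$. Taking $\alpha$ to be a sufficiently small constant multiple of $\varepsilon$ therefore yields $\mathbb E\mathcal L(\bar x)\le(1+\varepsilon)\ell^\pi$.

For almost every value of its random numbers, $\bar x$ is a feasible strategy, so $\ell^*\le\mathbb E\mathcal L(\bar x)$. With (9), this proves part 2.

*Step 5: work.* Let $W_m$ count the static problems and continuations needed to compute $x^0,\ldots,x^m$ along one path. Then $W_0=T$ and

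$$W_{m+1}\le W_m+T\big(N(W_m+1)+1\big)\le4NT\,W_m.$$

Both $M$ and $N$ are at most $(C/\varepsilon)^C$, which proves part 3. □
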